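# Limit Laws for the Stationary Points of Sampled Expected Residual Functions without Second-Order Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fischer-Burmeister expected residual function of a stochastic complementarity problem is $SC^1$, but in computation it is usually replaced by a sample average. We study the stationary points of such averages in a compact definable set, allowing the true stationary points to be degenerate or non-isolated. Suppose that an $SC^1$ integrand and its expectation are definable in an o-minimal structure, and that the random gradient has square-integrable Lipschitz norm and nonsingular covariance. We prove that the number of sampled stationary points converges in law to a finite random variable, and that all of them are strongly regular with probability tending to one. This covers the Fischer-Burmeister residual of monotone linear problems with a Gaussian matrix and an independent nondegenerate Gaussian constant term. It can fail for the min function. For integrands with a common holomorphic extension and a square-integrable bound, we prove that the homeomorphism type of the stationary set has a limit law under every distribution, with no covariance condition.

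**Keywords:** Stochastic complementarity problems; Expected residual function; $SC^1$ property; Sample average approximation; O-minimal structure

## 1 Introduction

Let $\omega$ be a random vector with law $\rho$ on $\Omega\subset\Re^m$, and let $F:\Re^n\times\Omega\to\Re^n$. In general no single $x$ satisfies

$$x\ge0,\quad F(x,\omega)\ge0,\quad x^TF(x,\omega)=0$$

for all $\omega$. Chen and Fukushima [4] therefore proposed to minimize an expected residual over $\Re^n_+$. For the Fischer-Burmeister (FB) function $\phi_{\rm FB}(a,b)=\sqrt{a^2+b^2}-a-b$, their problem is

$$\min_{x\ge0}\ G_{\rm FB}(x):=E\,\Psi(x,\omega),\qquad \Psi(x,\omega):=\sum_{i=1}^n\phi_{\rm FB}(x_i,F_i(x,\omega))^2. \tag{1}$$

Ling, Qi, Zhou and Caccetta [17] proved, under integrability and smoothness conditions on $F$, that $G_{\rm FB}$ is $SC^1$: it is continuously differentiable with a semismooth gradient. Their purpose was superlinear convergence of Newton-type methods. They noted that the residual defined by the min function lacks this property. They also noted that, when the expectation cannot be evaluated, one solves a sample average approximation (SAA) instead:

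$$\min_{x\ge0}\ G_N(x):=\frac1N\sum_{j=1}^N\Psi(x,\omega_j). \tag{2}$$

We take $\omega_1,\dots,\omega_N$ independent with law $\rho$.

This leaves two questions about the problem that is actually solved. How many stationary points does (2) have as $N$ grows? Are they regular enough for Newton's method? If the stationary points of (1) are nondegenerate, a perturbation argument answers both. But that hypothesis concerns a function which cannot be evaluated.

Earlier work treats related questions. King and Rockafellar [14] obtained limit laws for sampled solutions under local invertibility conditions. Shapiro [24] allowed non-unique minimizers in his limit law for the optimal value. The closest result is that of Mei, Bai and Montanari [20], who matched sampled and true critical points one to one for smooth losses with a strongly Morse expectation. Li, Tang and Wakin [16] related the two landscapes for certain degenerate expectations. Kac-Rice methods count local minima in particular high-dimensional models [1]. For nonsmooth losses, consistency and rates are proved in [23], and [27] shows that a benign true landscape need not survive sampling. Generic tilts of a fixed semialgebraic problem are treated in [10], where the bounds depend on the problem. We know of no general limit law for the number or topology of sampled stationary points at arbitrary singularities.

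Our aim is to prove two such laws. We work with the generalized equation

$$0\in f(x)+T(x),\qquad x\in K, \tag{3}$$

where $K\subset\Re^n$ is compact, $f:K\to\Re^k$ and $T:\Re^n\rightrightarrows\Re^k$. Its solution set is denoted by $Z(f)$. Given a random map $h(x,\omega)$, put

$$H(x)=E\,h(x,\omega),\qquad H_N(x)=\frac1N\sum_{j=1}^Nh(x,\omega_j),\qquad W_N=\sqrt N(H_N-H),$$

and let $W$ be the centered Gaussian field with the same covariance as $h$. If $h=\nabla_x\Psi$ and $T$ is the normal cone map of $\Re^n_+$, then $Z(H_N)$ is the set of stationary points of (2) in $K$.

- **Theorem 1** treats definable Lipschitz maps $h$ with definable mean, a second moment bound and nonsingular covariance. When $k=n$ and the graph of $T$ has dimension at most $n$, the number of sampled solutions has a finite limit law, and they are regular with high probability.
- **Theorem 2** treats uniformly analytic maps $h$ with a second moment bound. Here the homeomorphism type of $Z(H_N)$ has a limit law, whatever the distribution and the covariance.

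Neither theorem assumes any nondegeneracy of the solutions of the true problem. Section 4 applies them to (2), and gives a strongly monotone example in which the first law holds for the FB function and fails for the min function.

Three ideas in the proofs come from elsewhere. Sard's theorem is applied to Gaussian fields as in Bulinskaya's lemma and its extensions [2, 15]. The factorization of an analytic empirical process in Lemma 3 is related to Watanabe's standard form for singular likelihoods [28]. Convergence of sample averages in Lipschitz norm is studied, as a law of large numbers, in [25].

We now collect the background we need. Fix an o-minimal expansion of the real field containing $\Re_{\rm an,exp}$; "definable" refers to this structure [8, 9]. **Throughout, $K$ is compact and definable, and**

$$\mathcal G:=\{(x,v):x\in K,\ v\in T(x)\}$$

**is closed and definable.** We use the monotonicity theorem, generic smoothness, definable choice and dimension theory freely. We write $Q=(0,1)^n$. The norm $\|\cdot\|_{\rm Lip}$ is the supremum norm on $K$ plus the Lipschitz constant.

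Let $k=n$ and let $f$ be Lipschitz. A solution $x$ of (3) is *regular with modulus at most $c$* if:

- $\mathcal G$ is an $n$-dimensional $C^1$ manifold near $p=(x,-f(x))$;
- every element $J$ of the generalized Jacobian [6] at $p$ of the map $\mathcal G\ni(y,v)\mapsto f(y)+v$ is invertible, and $\|\pi J^{-1}\|\le c$, where $\pi(y,v)=y$.

By Clarke's inverse function theorem, this implies strong regularity: the solution is locally unique and Lipschitz under perturbation of the left side of (3).

**Proposition 1** (Yomdin-Gromov parametrization in families [21, Section 5]) *Let $\Gamma_t$, $t\ge t_0$, be a definable family of nonempty subsets of a fixed ball, each of dimension at most $n$. There are finitely many definable families of $C^2$ maps $Q\to\Gamma_t$ whose images cover $\Gamma_t$ and whose first and second derivatives have norm at most one.*

**Proposition 2** ([8, Chapter 5], [26, Sections 1.10, 2.5, 2.6]) *Let $\mathcal F$ be a definable family of functions of $\omega$ with a square-integrable envelope. Suppose that every member is a pointwise limit of a sequence from a fixed countable subfamily. Then the samples can be coupled with the limiting Gaussian process $\mathbb G$ so that, almost surely, the centered and $\sqrt N$-scaled empirical processes converge to $\mathbb G$ uniformly on $\mathcal F$. Almost surely, $\mathbb G$ is bounded and uniformly continuous on $\mathcal F$ for the $L^2(\rho)$ distance.*

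**Proposition 3** (Division with bounds [13, Chapter II, Section D]) *Let $p_1,\dots,p_L:U\to\mathbb C^k$ be holomorphic on an open set $U\ni x_0$. There are a polydisc $\Delta\subset U$ about $x_0$ and a constant $C$ with the following property. If $p$ is bounded and holomorphic on $U$, and its germ at $x_0$ lies in the module generated by the $p_i$, then $p=\sum_i c_ip_i$ on $\Delta$, with $c_i$ holomorphic and $\sup_\Delta|c_i|\le C\sup_U\|p\|$.*

**Proposition 4** (Whitney and Thom stratifications [9, 18]) *Let $\Gamma\subset(0,\infty)\times\Re^d$ be definable. Let $s$ be the first coordinate, $\Gamma_0=\overline\Gamma\cap\{s=0\}$ and $r\ge2$. For some $s_0>0$, the set $\Gamma\cap\{s<s_0\}$ has a finite Whitney $C^r$ stratification on whose strata $s$ is a submersion. Moreover, $\Gamma_0$ has a finite partition into $C^r$ manifolds $S_0$ such that, whenever points $p_i$ of a stratum $S$ tend to $p\in S_0$, every limit of the spaces $T_{p_i}S\cap\ker ds$ contains $T_pS_0$.*

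To obtain this form, take a Whitney stratification of $\Gamma$, and then a Thom stratification of the function $s$ on $\overline\Gamma$ compatible with it and with $\Gamma_0$.

## 2 The Limit Law for $SC^1$ Problems

In this section $k=n$ and $\dim\mathcal G\le n$. The latter holds for $T=0$ and for the normal cone map of any closed convex definable set. Our assumptions are as follows.

**(A1)** The set $\Omega$ and the map $h:K\times\Omega\to\Re^n$ are definable, and $\|h(\cdot,\omega)\|_{\rm Lip}\le\kappa(\omega)<\infty$ with $E\kappa^2<\infty$.

**(A2)** The mean $H$ is definable on $K$.

**(A3)** The covariance matrix $\Sigma(x)$ of $h(x,\omega)$ is nonsingular at every $x\in Z(H)$.

**Remark 1.** (i) Definable locally Lipschitz maps are semismooth [3]. For a definable integrand with gradient $h$, (A1) is thus the $SC^1$ property together with a moment bound. The map $h(\cdot,\omega)$ may be nondifferentiable at a true solution with positive probability, and $H$ need not be differentiable there.

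(ii) By [7], (A2) holds if $h$ is globally subanalytic and $\rho$ consists of a globally subanalytic density and finitely many atoms.

**Theorem 1** *Suppose that $k=n$, $\dim\mathcal G\le n$ and (A1)-(A3) hold.*

*(i) There is a function $\mu:K\times\Re^n\to\{0,1,\dots,\infty\}$, depending only on $H$ and $\mathcal G$, such that*

$$\Xi:=\sum_{x\in Z(H)}\mu(x,-W(x))\,\delta_x$$

*is almost surely a finite measure. Almost surely, the counting measure of $Z(H+\varepsilon W)$ converges weakly to $\Xi$ as $\varepsilon\downarrow0$.*

*(ii) The set $Z(H_N)$ is finite with probability tending to one, and its counting measure converges in law to $\Xi$. In particular, the number of sampled solutions converges in law to $\nu:=\Xi(K)<\infty$.*

*(iii) With probability tending to one, all points of $Z(H_N)$ are regular. Their largest modulus is $O_P(\sqrt N)$.*

For example, let $n=1$, $K=[-1,1]$, $T=0$ and $H(x)=x^2$. Then $\nu$ is $0$ or $2$, each with probability $1/2$.

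The idea is to magnify the graph of $H+T$ by $\sqrt N$. Whatever its singularities, the relevant part of the magnified graph is covered by a fixed number of charts, and these charts converge. In each limit chart the Gaussian problem has only nondegenerate zeros. We need two lemmas.

**Lemma 1** *Let $g_t:Q\to\Re^d$ be a bounded definable family. Then $g=\lim_{t\to\infty}g_t$ exists pointwise. For every $u$ outside a Lebesgue null set,*

$$g_t(u')\to g(u)\quad\text{as } t\to\infty,\ u'\to u. \tag{4}$$

**Proof.** Pointwise convergence follows from the monotonicity theorem. The function

$$d(u)=\limsup_{t\to\infty,\ u'\to u}\|g_t(u')-g(u)\|$$

is definable. If $\{d>0\}$ is not null, it has interior points. Definable functions are continuous on a dense open set. Hence there are $\eta>0$ and an open ball on which $d>2\eta$ and the oscillation of $g$ is at most $\eta$.

On a smaller open ball, the definable function

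$$u\mapsto\inf\{t:\|g_s(u)-g(u)\|\le\eta\text{ for all }s\ge t\}$$

is bounded. There $d\le2\eta$, a contradiction. ∎

**Lemma 2** *Suppose that (A1) and (A3) hold and that $W$ has Lipschitz paths. Let $(\alpha,\beta):\overline Q\to Z(H)\times\Re^n$ be a fixed Lipschitz map, and let $D\subset\overline Q$ be a fixed null set containing $\partial Q$. Almost surely, every zero $u$ of $Y=\beta+W\circ\alpha$ lies outside $D$, and $Y'(u)$ exists and is nonsingular.*

**Proof.** Fix $x_0\in Z(H)$ and put $\eta=W(x_0)$. Gaussian regression gives

$$W(x)=C(x)\eta+W^0(x),\qquad C(x)={\rm Cov}(W(x),\eta)\Sigma(x_0)^{-1},$$

with $W^0$ independent of $\eta$. By (A1), $C$ is Lipschitz. Since $C(x_0)=I$, it is invertible on a relatively open neighborhood $U$ of $x_0$. On $\alpha^{-1}(U)$ we have

$$Y(u)=C(\alpha(u))(\eta-R(u)),\qquad R(u):=-C(\alpha(u))^{-1}\big(\beta(u)+W^0(\alpha(u))\big).$$

The map $R$ is locally Lipschitz and independent of $\eta$.

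Consider the points that lie in $D$, or at which $R$ is not differentiable, or at which $\det R'=0$. By Rademacher's theorem and the area formula, their image under $R$ is null. Since $\eta$ has a density, it almost surely avoids this image. At any remaining zero, $Y'(u)=-C(\alpha(u))R'(u)$ is nonsingular. Finitely many sets $U$ cover $Z(H)$. ∎

**Proof of Theorem 1.**

*Step 1. Convergence in Lipschitz norm.* Let $\mathcal F$ consist of the coordinates of

$$h(x,\cdot)\quad\text{and}\quad c\,\frac{h(x,\cdot)-h(y,\cdot)}{\|x-y\|},\qquad x,y\in K,\ x\ne y,\ 0\le c\le1.$$

This family is definable, has envelope $\kappa$, and depends continuously on its parameters for each $\omega$. So Proposition 2 applies.

Put $W(x)=\mathbb G(h(x,\cdot))$, with $\mathbb G$ acting coordinatewise. Linear relations among members of $\mathcal F$ hold for the empirical processes and pass to the limit. Therefore, almost surely, $W$ is Lipschitz and

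$$\|W_N-W\|_{\rm Lip}\to0. \tag{5}$$

Since $H_N=H+N^{-1/2}W_N$, it suffices to construct $\mu$ and prove the following statement.

**(S)** *Almost surely, $\nu<\infty$ and there are random $\delta>0$ and $C<\infty$ such that, whenever $0<\varepsilon<\delta$ and $\|V-W\|_{\rm Lip}<\delta$, the set $Z(H+\varepsilon V)$ has exactly $\nu$ points, all regular with modulus at most $C/\varepsilon$. Its counting measure tends to $\Xi$ as $\varepsilon\to0$ and $\|V-W\|_{\rm Lip}\to0$.*

*Step 2. Charts.* Write $t=1/\varepsilon$ and

$$\Gamma_t=\{(x,\,t(H(x)+v)):(x,v)\in\mathcal G\}.$$

By (A2) this is a definable family, and its members have dimension at most $n$. Moreover,

$$x\in Z(H+V/t)\iff(x,-V(x))\in\Gamma_t. \tag{6}$$

For each integer $j\ge1$, consider the part of $\Gamma_t$ whose second component has norm in $[j-1,j)$. It is either empty for all large $t$, or nonempty for all large $t$. In the second case, cover it by Proposition 1. Denote the resulting charts, for all $j$ together, by $(\alpha_{t,l},\beta_{t,l})$.

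By definable choice, there are definable families $A_{t,l}\subset Q$ such that each point of each covered part has exactly one preimage $(l,u)$ with $u\in A_{t,l}$. Put

$$Y_{t,V,l}=\beta_{t,l}+V\circ\alpha_{t,l}.$$

If $\|V-W\|_{\rm Lip}\le1$, only finitely many $j$, and hence finitely many $l$, matter. By (6), for large $t$ the points of $Z(H+V/t)$ correspond bijectively to the pairs $(l,u)$ such that

$$u\in A_{t,l},\qquad Y_{t,V,l}(u)=0. \tag{7}$$

Fix a chart and omit $l$. Extend it continuously to $\overline Q$. It converges pointwise as $t\to\infty$, by the monotonicity theorem. The derivative bounds then give convergence in $C^1(\overline Q)$ to a map $(\alpha,\beta)$. The map

$$\chi_t(u)=\big(\alpha_t(u),\ \beta_t(u)/t-H(\alpha_t(u))\big)$$

takes values in the closed set $\mathcal G$. Letting $t\to\infty$ shows that $\alpha(\overline Q)\subset Z(H)$.

*Step 3. A deterministic exceptional set.* Let $B_t$ be the set of $u\in Q$ at which the following condition fails: $\mathcal G$ is an $n$-dimensional $C^1$ manifold near $\chi_t(u)$, and $\chi_t$ is a local $C^1$ diffeomorphism into it at $u$. The family $B_t$ is definable.

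The set $B_t$ contains no open ball on which $\chi_t$ is injective. Indeed, on a dense open subset of such a ball, $\chi_t$ is $C^1$ of rank $n$. It also generically avoids the points where $\mathcal G$ is not an $n$-dimensional $C^1$ manifold, because these form a set of dimension less than $n$.

Let $g_t(u,\omega)$ be the derivative of $u\mapsto h(\alpha_t(u),\omega)$, set to zero where it does not exist. For each $\omega$, this is a definable family bounded by $\kappa(\omega)$. The pairs $(u,\omega)$ at which (4) fails form a definable set. By Lemma 1 and Fubini's theorem, for almost every $u$, (4) holds for $\rho$-almost every $\omega$.

Apply Lemma 1 also to the indicators of $A_t$ and $B_t$, and let $A$ be the pointwise limit of $A_t$. We obtain a deterministic null set $D\supset\partial Q$ such that each $u\notin D$ has two properties:

(a) $g_t(u',\omega)\to g(u,\omega)$ as $t\to\infty$ and $u'\to u$, for $\rho$-almost every $\omega$;

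(b) the indicators of $A_t$ and $B_t$ are constant in $(t,u')$ for large $t$ and $u'$ near $u$.

By Lemma 2, almost surely every zero of $Y=\beta+W\circ\alpha$ lies outside $D$, and $Y$ has a nonsingular derivative there. There are only countably many charts, so we may assume this for all of them.

*Step 4. Uniform linearization at a zero.* Let $u\notin D$. Let $t\to\infty$ and $u',u''\to u$, with $(u'-u'')/\|u'-u''\|\to e$. On a ball, the Lipschitz constant of a Lipschitz map is the essential supremum of the norm of its derivative. Thus (a) and dominated convergence give

$$\frac{h(\alpha_t(u'),\cdot)-h(\alpha_t(u''),\cdot)}{\|u'-u''\|}\longrightarrow g(u,\cdot)e\quad\text{in }L^2(\rho).$$

The coordinates of these quotients belong to $\mathcal F$, since $\alpha_t$ is 1-Lipschitz. The process $\mathbb G$ extends continuously to the $L^2$ closure of $\mathcal F$. Consequently

$$\frac{W(\alpha_t(u'))-W(\alpha_t(u''))}{\|u'-u''\|}\longrightarrow\mathbb G(g(u,\cdot)e). \tag{8}$$

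This holds on a single event of probability one for all $u\notin D$. We may therefore use it at a random zero $u$ of $Y$.

At such a zero, take $u''=u$ and $u'=u+re$, and let $t\to\infty$ sufficiently fast as $r\to0$. This identifies the limit in (8) as $(W\circ\alpha)'(u)e$. We also have $\beta_t\to\beta$ in $C^1$, and $(V-W)\circ\alpha_t$ has Lipschitz constant at most $\|V-W\|_{\rm Lip}$.

Let $\sigma>0$ be the smallest singular value of $Y'(u)$. By (8) and compactness of the unit sphere, there is $r>0$ such that, for large $t$ and $V$ near $W$,

$$u'\mapsto Y_{t,V}(u')-Y'(u)u'\quad\text{is }(\sigma/2)\text{-Lipschitz on }\overline B(u,r). \tag{9}$$

*Step 5. Counting and regularity.* Taking $V=W$ and $t\to\infty$ in (9) shows that each zero of $Y$ is isolated. So $Y$ has finitely many zeros in $\overline Q$. Choose the balls in (9) disjoint, and small enough for (b).

We have $Y_{t,V}\to Y$ uniformly as $t\to\infty$ and $V\to W$. By (9) and the contraction principle, $Y_{t,V}$ eventually has exactly one zero in each ball. That zero tends to the center, and there are no other zeros. By (b), it belongs to $A_t$ exactly when the center belongs to $A$.

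Define

$$\mu(x,w)=\#\{(l,u):u\in A_l,\ (\alpha_l(u),\beta_l(u))=(x,w)\}.$$

The charts and the sets $A_l$ were constructed from $H$ and $\mathcal G$ alone. By (7), the counting assertions of (S) follow.

Finally, put $\Theta(x,v)=H(x)+V(x)/t+v$ on $\mathcal G$, so that $Y_{t,V}=t\,\Theta\circ\chi_t$. By (9), $\chi_t$ is injective on each of our balls. Such a ball is not contained in $B_t$, so by (b) it is disjoint from $B_t$. Thus $\chi_t$ is a $C^1$ chart of $\mathcal G$ there.

Let $J$ be in the generalized Jacobian of $\Theta$ at a solution. By (9), the matrix $L=tJ\chi_t'$ is within $\sigma/2$ of $Y'(u)$. Hence $J$ is invertible, and

$$\|\pi J^{-1}\|=t\|\alpha_t'L^{-1}\|\le2t/\sigma.$$

This proves (S), and (5) gives the theorem. ∎

**Remark 2.** Neither (A2) nor (A3) can be omitted. Take $K=[0,1]$, $T=0$ and $h(x,\omega)=\xi_0+\xi_1(x-\xi_2)_+$, with $\xi_2$ uniform on $[0,1]$.

(i) Let $\xi_0$ be an independent standard normal variable. Let $\xi_1=f''(\xi_2)$, where $f(x)=x^5\sin(1/x)$. Then only (A2) fails, and $H=f$ changes sign infinitely often.

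(ii) Let $\xi_0=0$ and let $\xi_1$ be an independent random sign. Then $H=0$ and only (A3) fails, at $x=0$. The field $W$ is integrated Brownian motion, which changes sign infinitely often near $0$.

In both cases the number of components of $Z(H_N)$ tends to infinity in probability.

## 3 The Limit Law for Analytic Problems

For analytic maps the noise may degenerate as well, and the sampled solution set may have positive dimension. In this section $k$ and $\dim\mathcal G$ are arbitrary, and $(\Omega,\rho)$ may be any probability space. We assume only the following.

**(A4)** There is an open set $U\subset\mathbb C^n$ containing $K$ such that $h(\cdot,\omega):U\to\mathbb C^k$ is holomorphic and real at real points. The map $h$ is measurable in $\omega$, and $E\sup_U\|h(\cdot,\omega)\|^2<\infty$.

**Theorem 2** *Suppose that (A4) holds. Almost surely, the sets $Z(H+\varepsilon W)$ have the same homeomorphism type for all small $\varepsilon>0$. It is the type of a finite, possibly empty, simplicial complex. The fields $H_N$ can be coupled with $W$ so that, almost surely, $Z(H_N)$ has this type for all large $N$.*

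*In particular, the number of isolated points, the number of components and the Betti numbers of $Z(H_N)$ converge jointly in law to finite random variables.*

The next lemma factors a possibly degenerate noise through a nondegenerate one. If $h(\cdot,\omega)=H$ near $K$ almost surely, the theorem is trivial, so we exclude this case.

**Lemma 3** *Under (A4), there are an integer $L$, a deterministic $k\times L$ matrix $P(x)$ analytic near $K$, and random $C^\infty$ maps $V_N,V:\Re^n\to\Re^L$ with the following properties.*

*(a) On $K$ we have $W_N=PV_N$, and $PV$ is a version of $W$ that extends analytically near $K$.*

*(b) $V_N\to V$ in law in $C^\infty$.*

*(c) $V=\gamma+V^0$, where $\gamma$ is a standard Gaussian vector in $\Re^L$ independent of $V^0$.*

**Proof.** Cover $K$ by finitely many open polydiscs with real centers and radius $r_0$, whose closed doubles lie in $U$. Let $U'$ be their union. By Cauchy's inequalities, the Taylor coefficients of $h-H$ of degree $d$ at these centers have $L^2(\rho)$ norm at most $C(2r_0)^{-d}$.

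List their real coordinates by increasing degree and apply the Gram-Schmidt process, discarding zeros. This gives centered orthonormal variables $\eta_1,\eta_2,\dots$. A coefficient of degree $d$ is a combination of at most the first $C(1+d)^n$ of them. With $p_j(x)=E[(h(x,\omega)-H(x))\eta_j]$, we obtain

$$\sum_j\sup_{U'}\|p_j\|\le C\sum_{d\ge0}(1+d)^{2n}2^{-d}<\infty. \tag{10}$$

The same estimate justifies rearranging the Taylor series. Hence $h-H=\sum_jp_j\eta_j$ on $U'$, almost surely.

The ring of holomorphic germs at a point is Noetherian. So, at each $x_0\in K$, finitely many of the $p_j$ generate the germs of all the others. Apply Proposition 3 on $U'$ at each such point. Cover $K$ by finitely many of the resulting polydiscs, with their radii halved, and let $L$ be the largest index of a generator used. Put $P=(p_1,\dots,p_L)$.

Take the real parts of the division coefficients and combine them by a smooth partition of unity. For $j>L$ this gives $c_j\in C_c^\infty(\Re^n,\Re^L)$ with $p_j=Pc_j$ on $K$. By Cauchy's inequalities and (10),

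$$\sum_{j>L}\|c_j\|_{C^r}<\infty\quad\text{for every }r. \tag{11}$$

For $j\le L$, let $c_j$ be the $j$-th unit vector.

Let $\gamma_1,\gamma_2,\dots$ be independent standard normal variables, and put

$$\eta_{j,N}=N^{-1/2}\sum_{i=1}^N\eta_j(\omega_i),\qquad V_N=\sum_jc_j\eta_{j,N},\qquad V=\sum_jc_j\gamma_j.$$

Since $E|\eta_{j,N}|\le1$, (11) makes the tails of these series small in every $C^r$ norm, in mean and uniformly in $N$. The finite-dimensional central limit theorem gives (b). Properties (a) and (c) follow from the construction, since $PV=\sum_jp_j\gamma_j$ on $K$. ∎

**Proof of Theorem 2.** The set

$$\Gamma=\{(s,x,w):s>0,\ x\in K,\ w\in\Re^L,\ -H(x)-sP(x)w\in T(x)\}$$

is deterministic and closed in $\{s>0\}$. It is definable because $H$ and $P$ are analytic near $K$. Apply Proposition 4 with $r>n+L+2$.

For a smooth map $\tilde V$, put $\Phi_{\tilde V}(s,x,w)=w-\tilde V(x)$. Projection to $x$ is a homeomorphism

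$$\Gamma\cap\{s=\varepsilon,\ \Phi_{\tilde V}=0\}\longrightarrow Z(H+\varepsilon P\tilde V). \tag{12}$$

Condition on $V^0$. By Sard's theorem and Lemma 3(c), almost surely $0$ is a regular value of $\Phi_V$ on each manifold $S_0\subset\Gamma_0$. Fix such a realization of $V$.

We claim that there is $\delta>0$ with the following property. If

$$0<\varepsilon<\delta,\qquad \sup_K\big(\|\tilde V-V\|+\|\tilde V'-V'\|\big)<\delta, \tag{13}$$

then $(\varepsilon,0)$ is a regular value of $(s,\Phi_{\tilde V})$ on every stratum of $\Gamma$.

Suppose not. Then there are a stratum $S$, maps $\tilde V_i\to V$ in the sense of (13), and points $p_i=(\varepsilon_i,x_i,\tilde V_i(x_i))\in S$ with $\varepsilon_i\to0$, such that $d\Phi_{\tilde V_i}$ is not surjective on $T_{p_i}S\cap\ker ds$. Pass to a subsequence along which $p_i\to p\in S_0\subset\Gamma_0$ and these spaces converge.

We have $\Phi_V(p)=0$. The limit space contains $T_pS_0$, on which $d\Phi_V$ is surjective. Surjectivity is an open condition, so this is a contradiction, and the claim follows.

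The pairs satisfying (13) form an open convex set. Join two of them by a segment $(\varepsilon_\tau,V_\tau)$, extended within this set to an open interval $I\supset[0,1]$. By the claim,

$$\{(\tau,p)\in I\times\Gamma:s(p)=\varepsilon_\tau,\ \Phi_{V_\tau}(p)=0\}$$

is the transversal intersection of a Whitney stratified set with a smooth manifold. It is therefore Whitney stratified. Its projection to $I$ is a submersion on every stratum, again by the claim. The projection is proper, because $K$ is compact and $\Gamma$ is closed in $\{s>0\}$.

Thom's first isotopy lemma [19] states that the fibers of a proper stratified submersion over an interval are homeomorphic. By (12), all sets $Z(H+\varepsilon P\tilde V)$ with (13) are homeomorphic. For $\tilde V=V$ they are compact and definable, and hence triangulable.

Finally, by Skorokhod's theorem we may assume that $V_N\to V$ almost surely. Then $(N^{-1/2},V_N)$ satisfies (13) for large $N$, and $H_N=H+N^{-1/2}PV_N$ on $K$. ∎

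**Remark 3.** Assumption (A4) holds whenever $\Omega\subset\Re^m$ is compact and $h$ is real analytic near $K\times\Omega$. Thus Theorem 2 also covers the critical sets of least-squares tanh networks and of Gaussian mixture likelihoods, for bounded data and compact definable parameter sets on which the loss is analytic. The model may be overparametrized and its Fisher information singular.

## 4 The Stationary Points of the Sampled Expected Residual Function

We return to (1) and (2). Let $T$ be the normal cone map of $\Re^n_+$, with empty values outside $\Re^n_+$. Let $K$ be a closed ball centered at the origin. A *reduced Hessian* at $x\ge0$ is an element of the generalized Hessian of the objective restricted to the face of $\Re^n_+$ whose relative interior contains $x$.

**Theorem 3** *Suppose that $F$ is definable and continuously differentiable in $x$. Suppose that, near $K$, the quantities $\|F\|$, $\|\nabla_xF\|$ and the Lipschitz constant of $\nabla_xF$ are bounded by a function of $\omega$ with finite fourth moment. Suppose also that $G_{\rm FB}$ is definable on $K$, and that $\nabla_x\Psi(x,\omega)$ has nonsingular covariance at every stationary point of (1) in $K$.*

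*(i) The numbers of stationary points and of local minimizers of (2) in $K$ converge jointly in law to finite random variables.*

*(ii) With probability tending to one, every stationary point of (2) in $K$ is strictly complementary and has only nonsingular reduced Hessians. Their inverses have norm $O_P(\sqrt N)$. On this event, the generalized Newton method on the corresponding face converges locally and superlinearly to each such point.*

**Proof.** The gradient of $\phi_{\rm FB}^2$ is semialgebraic and globally Lipschitz. Hence $h=\nabla_x\Psi$ satisfies (A1), and $H=\nabla G_{\rm FB}$ as in [17]. Assumptions (A2) and (A3) are given, so Theorem 1 and statement (S) apply.

At a regular solution, $\mathcal G$ is an $n$-dimensional $C^1$ manifold. This forces $x$ to be interior to $K$ and strictly complementary. Let $I=\{i:x_i>0\}$. In the coordinates $(x_I,v_{I^c})$ on $\mathcal G$, the generalized Jacobians in the definition of regularity are block triangular. Their diagonal blocks are the reduced Hessians and the identity. This proves the assertions about the reduced Hessians. The reduced gradient is semismooth [3], so superlinear convergence follows from [22].

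It remains to count local minimizers. At a regular solution, the reduced Hessians form a convex set of nonsingular symmetric matrices, so they have a common index. If the index is zero, the point is a strict local minimizer. Conversely, at a local minimizer some reduced Hessian is positive semidefinite. To see this, add $\|\cdot-x\|^4$, mollify, and pass to the limit in the second-order necessary condition. So the index is then zero.

Each $W_N$ is a gradient field on $K$, and so is its uniform limit $W$. For large $N$, join $(N^{-1/2},W_N)$ to $(\delta/2,W)$ by a segment within the set described in (S). Along this segment the number of solutions is constant and all solutions are regular. By Clarke's implicit function theorem they move continuously.

Their faces do not change, by strict complementarity. Their indices do not change, by upper semicontinuity of the generalized Jacobian of $(H,W,W_N)$ restricted to the face. Hence the number of local minimizers is eventually constant under our coupling. This proves (i). ∎

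For linear problems with Gaussian data, all the hypotheses can be read from the data. Following [12], $M(\cdot)$ is a *stochastic $R_0$ matrix* if no nonzero $x\ge0$ satisfies $M(\omega)x\ge0$ and $x^TM(\omega)x=0$ almost surely.

**Corollary 1** *Let $F(x,\omega)=Mx+q$, where $\omega=(M,q)$. Suppose that $M$ is Gaussian, possibly degenerate or constant, and that $q$ is an independent Gaussian vector with nonsingular covariance. Suppose that $-1/2$ is not an eigenvalue of $EM$, as is the case for the monotone problems of [5], where $EM$ is positive semidefinite.*

*Then the conclusions of Theorem 3 hold for every ball $K$ centered at the origin. If $M(\cdot)$ is also a stochastic $R_0$ matrix, they hold with $K$ replaced by $\Re^n_+$.*

**Proof.** The moment conditions are clear.

To check definability, note that $F_i(x,\omega)$ is normal, with affine mean $m_i(x)$ and semialgebraic standard deviation $s_i(x)$ bounded away from zero. The $i$-th term of $G_{\rm FB}$ is

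$$\frac1{s\sqrt{2\pi}}\int_{\Re}\phi_{\rm FB}(a,b)^2e^{-(b-m)^2/(2s^2)}\,db,\qquad (a,m,s)=(x_i,m_i(x),s_i(x)).$$

Let $(a,m,s)$ range over a compact box with $s>0$, and choose $R>2\max|a|$. The integral over $|b|\ge R$ is analytic near the box, and hence definable on it. The integral over $|b|\le R$ has a globally subanalytic integrand, so it is definable by [7].

Next, suppose that $z^T\nabla_x\Psi(x,\omega)$ is almost surely constant. For almost every $M$, it is then constant as a function of $q\in\Re^n$. Let $q_i\to-\infty$ with the other coordinates fixed. The $i$-th summand is

$$2\phi_{\rm FB}\big(z_i\,\partial_a\phi_{\rm FB}+(Mz)_i\,\partial_b\phi_{\rm FB}\big)=-4|q_i|\big(z_i+2(Mz)_i+o(1)\big),$$

and the other summands do not change. Thus $(I+2M)z=0$ almost surely. Taking expectations gives $z=0$. So the covariance is nonsingular, and Theorem 3 applies.

For the last assertion, put $r_N^2=N^{-1}\sum_j\|q(\omega_j)\|^2$. A stationary point satisfies $x^T\nabla G_N(x)=0$. Euler's identity and the bound $|\partial_b\phi_{\rm FB}|\le2$ give

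$$2G_N(x)\le4r_N\sqrt{G_N(x)}.$$

On the other hand, homogeneity gives $\sqrt{G_N(x)}\ge\lambda_N\|x\|-2r_N$, where

$$\lambda_N^2=\min_{y\ge0,\ \|y\|=1}\ \frac1N\sum_{j=1}^N\sum_{i=1}^n\phi_{\rm FB}\big(y_i,(M(\omega_j)y)_i\big)^2.$$

By the uniform law of large numbers and the $R_0$ property, $\lambda_N$ tends almost surely to a positive constant. Also $r_N$ tends to a finite constant. Since $\|x\|\le4r_N/\lambda_N$, all stationary points eventually lie in one deterministic ball. ∎

The last result shows what is lost with the $SC^1$ property.

**Theorem 4** *Let $n=1$, $F(x,\omega)=2x-\omega$ and $b=2^{1/3}$. Let $\omega$ have density $4s^{-4}$ on $[1,b]$ and an atom of mass $1/3$ at $3b$.*

*For the FB function, the number of stationary points of (2) converges in law to a finite random variable. For the min function, there is $p>0$ such that, for every integer $l$,*

$$\liminf_{N\to\infty}\ \mathbb P\Big\{\frac1N\sum_{j=1}^N\min(x,2x-\omega_j)^2\text{ has at least }l\text{ strict local minimizers}\Big\}\ge p.$$

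**Proof.** For the FB function, definability follows from Remark 1(ii). If $x>0$, then $\nabla_x\Psi(x,\cdot)$ is analytic and unbounded on $\Re$, so it is not constant on $[1,b]$. At $x=0$ it equals $-20\omega$. Hence its variance is positive. Theorem 3 and the bound on stationary points in the proof of Corollary 1 now give the first assertion.

For the min function, half the derivative of the integrand is

$$g(x,\omega)=x+(3x-2\omega)1_{\{\omega>x\}}.$$

For $1\le x\le b$ we have

$$\rho\{\omega>x\}=\tfrac43x^{-3}-\tfrac13,\qquad E\big[\omega1_{\{\omega>x\}}\big]=2x^{-2}.$$

So $Eg(x,\omega)=0$ on $[1,b]$.

Let $Y$ be the Gaussian limit of $N^{-1/2}\sum_jg(x,\omega_j)$. We may write $Y(x)=\int g(x,s)\,dB(s)$, where $B$ is white noise with intensity $\rho$. Then

$$Y(x)=\int(4x-2s)\,dB(s)-3\int_1^x(x-s)\,dB(s)-\int_1^xs\,dB(s).$$

The first two terms have $C^1$ paths. The last is a Brownian motion under a smooth time change with positive derivative.

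Brownian motion has no local points of increase [11]. By Girsanov's theorem, the same holds after adding any integer multiple of time. A point of increase of $Y$ would be one for such a drifted motion, once the drift exceeds the Lipschitz constant of the $C^1$ part in the new time. So almost surely $Y$ has no local point of increase.

The variables $g(1,\omega)$ and $g(b,\omega)$ are linearly independent. Hence the event $\{Y(1)<0<Y(b)\}$ has probability $2p>0$. On this event, let $x_0=\inf\{x:Y(x)>0\}$. Since $x_0$ is not a point of increase, $Y$ takes both signs in every right neighborhood of $x_0$.

Given $l$, we can therefore choose a finite grid along which $Y$ passes from a negative to a positive value at least $l$ times, with probability at least $p$. This is an open condition on the values at the grid points. By the central limit theorem, the derivative of the sampled objective has the same property with lower limiting probability at least $p$.

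Each such passage encloses a local minimizer. It is strict, because the objective consists of finitely many strictly convex quadratic pieces. ∎

**Remark 4.** (i) Let $F=M(\omega)x+q(\omega)$, with $M$ bounded and $E\|q\|^2<\infty$. Then $\nabla_x\Psi$ satisfies (A4) on every compact definable subset of the open orthant. Indeed, $x_i^2+F_i^2$ keeps a positive real part on a complex neighborhood that does not depend on $\omega$. On such sets Theorem 2 applies to (2), with no assumption on the covariance and no further assumption on the distribution.

(ii) All our results are for fixed $n$. They give no rate of convergence to the limit law, and no lower bound on the radius from which Newton's method converges.
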